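# Descent to Pareto optimal points of convex analytic multiobjective problems: a uniform linear rate and the derivatives it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without strict convexity, the standard descent methods for convex multiobjective optimization are only guaranteed to reach weakly Pareto optimal points. This paper gives a descent method without weighting factors whose objective values converge linearly to a Pareto optimal value, for all convex real-analytic objectives on a compact convex set. The rate depends on the problem but not on the starting point, which may itself be weakly Pareto optimal. No constraint qualification is assumed. The method solves polynomial subproblems exactly and uses derivatives up to a finite, problem-dependent order that need not be known in advance. This order is governed by an index of the objectives. For every even $p$, derivatives up to order $p$ suffice on convex problems of index $p$, whereas any descent method limited to order $p-1$, even a randomized one, stays forever at a nonoptimal starting point of some such problem. Convexity cannot be dropped, and among the standard Denjoy–Carleman smoothness classes the guarantee is attainable exactly in the quasianalytic ones. All bounds count derivative evaluations in exact arithmetic.

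**Key words:** Multiobjective optimization; descent-direction-constrained method; Pareto optimality; higher-order method; quasianalytic class

## 1. Introduction

Multiobjective optimization often starts from a design or policy that is already in use. The task is then to improve it until no further improvement is possible, without making any criterion worse than it was. The natural end point is a *Pareto optimal* solution. A *weakly* Pareto optimal solution is much less satisfactory, since it may still allow large gains in all objectives but one at no cost.

Deterministic algorithms fall into two families. Scalarization methods (Miettinen 1999) fix weights or thresholds beforehand. A sum with positive weights yields a Pareto optimal point, but this point may be worse than the starting point in some objective. Descent methods (Fliege and Svaiter 2000, Fliege et al. 2009) need no weights and never increase an objective. On convex problems, however, their general guarantee is weak Pareto optimality. Rates such as those of Tanabe et al. (2023) and the recent $o(1/k^2)$ bound of Wu et al. (2026) concern a merit function that vanishes at every weakly Pareto optimal point.

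Pareto optimality has been obtained under strict convexity (Fliege et al. 2009, Hu et al. 2026), and under the assumption that the weights generated by the algorithm stay bounded (Quinton and Rey 2024). It also holds for a proximal method of Bonnel et al. (2005), whose subproblems contain the true objectives as constraints. The obstacle for explicit methods is that the constraints "no objective increases" have no Slater point at a weakly Pareto optimal solution. Such a point is required in the analysis of sequential quadratically constrained methods (Fukushima et al. 2003). Doikov and Nesterov (2022) obtain linear rates without it, but assume that every function is uniformly convex. On the negative side, Zhang et al. (2024) show that zero-respecting first-order methods cannot solve simple bilevel problems to absolute accuracy within any prescribed number of steps.

Anonymous (n.d.) proposes a direct way to escape from weakly Pareto optimal points: minimize a model of one objective subject to linear and quadratic models of the others, and then change the chosen objective. Those models can be blind. For the objective $x^4$ at $x=0$ they impose no constraint, and the line search of that paper monitors only the chosen objective. The proposal nevertheless raises a basic question. Can finitely many derivatives always lead to a Pareto optimal point without loss in any objective, and if so, how many are needed?

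This paper answers the question for compact convex feasible sets. First, we define an index for a vector of objectives and show that it is finite for analytic, and more generally quasianalytic, functions. Next, we construct higher-order models that bound convex objectives of finite index from above without curving their flat directions. The resulting method converges linearly in objective values, uniformly over all starting points. Then, we prove that for even $p$, convex problems of index $p$ cannot all be solved with derivatives of order $p-1$. For $p=2$, this says that no number of gradients can replace the Hessians, even in two variables. Finally, we show that derivatives of arbitrarily high order do not suffice if either convexity or quasianalyticity is removed.

Section 2 contains the definitions and the finiteness of the index. Section 3 presents the subproblem and the algorithm. Section 4 proves convergence, Section 5 proves the impossibility results, and Section 6 concludes.

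## 2. Preliminary Results and Analysis

We consider
$$\min_{x\in\mathcal X}\ F(x)=[f_1(x),\dots,f_m(x)]^{\mathrm T}.\tag{MOP}$$

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex, and each $f_i$ is infinitely differentiable on an open convex set $U\supset\mathcal X$.*

This assumption holds throughout. The problem is called convex, analytic, and so on, if every $f_i$ has that property on $U$. Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** *Let $\mathcal L(x)=\{y\in\mathcal X: F(y)\le F(x)\}$. A point $x\in\mathcal X$ is Pareto optimal if $F$ is constant on $\mathcal L(x)$, and locally Pareto optimal if $F$ is constant on $\mathcal L(x)$ near $x$. It is weakly Pareto optimal if no $y\in\mathcal X$ has $f_i(y)<f_i(x)$ for all $i$.*

In the spirit of Benson (1978), we measure progress by the gaps
$$G_d(x)=f_d(x)-\min_{y\in\mathcal L(x)}f_d(y),\qquad G(x)=\max_{1\le d\le m}G_d(x).$$
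Thus $G(x)=0$ exactly when $x$ is Pareto optimal. If $y\in\mathcal L(x)$, then $\mathcal L(y)\subset\mathcal L(x)$, and so
$$G_d(y)\le G_d(x)-\big(f_d(x)-f_d(y)\big).\tag{1}$$

**Remark 1.** Anonymous (n.d.) works with *strict criticality*: no direction has all directional derivatives nonpositive and one negative. This is the properness condition of Kuhn and Tucker (1951), and it is not necessary for Pareto optimality. For $F(x)=(x^2,(x-1)^2)$, the point $0$ is Pareto optimal but not strictly critical. Lemma 3 below gives a necessary and sufficient test for convex problems of finite index.

**Definition 2.** *A method knows $\mathcal X$ and a starting point $x_0$, and learns about $F$ by queries. A query consists of a point of $\mathcal X$ and a finite order. Its answer is the value of $F$ and all its partial derivatives up to that order at that point. The first query is at $x_0$. Each query is an everywhere defined Borel function of $x_0$, the earlier answers and, for a randomized method, a random seed. The iterates are chosen among the points already queried.*

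*The method has order $q$ if no query has order above $q$. It is a descent method if its iterates lie in $\mathcal L(x_0)$.*

This definition allows unlimited memory and computation, and trial points need not lie in $\mathcal L(x_0)$.

We next recall the scale of smoothness between analytic and $\mathcal C^\infty$ functions. Let $1=M_0\le M_1$, let $M_{k+1}/M_k$ be nondecreasing, and let $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. The *Denjoy–Carleman class* $\mathcal C^M$ consists of the smooth functions that satisfy, on each compact set, bounds
$$|\partial^\alpha f|\le C^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha.$$
It contains the analytic functions, which are the case $M_k=1$. It is closed under sums, products, composition and differentiation, and $M_jM_k\le M_{j+k}$ (see Bierstone and Milman 2004). The class is *quasianalytic* if each of its functions on a connected open set is determined by its Taylor series at one point. We use three published facts.

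**(F1)** The class $\mathcal C^M$ is quasianalytic if and only if $\sum_{k\ge1}M_{k-1}/(kM_k)=\infty$ (Hörmander 1990, Theorem 1.3.8).

**(F2)** Let $\mathcal C^M$ be quasianalytic, and let $g\in\mathcal C^M$ have a nonzero Taylor series at $z_0$. Then there are a neighbourhood $V$ of $z_0$, a $\mathcal C^M$ manifold $V'$ and a proper surjective $\mathcal C^M$ map $\sigma:V'\to V$ with the following property. Each point of $V'$ is the centre of a coordinate chart in which $g\circ\sigma$ is a monomial times a nonvanishing function (Bierstone and Milman 2004, Section 5).

**(F3)** If $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth $u\ge0$ with integral one, supported in $[0,\sum_j a_j]$, such that $|u^{(k)}|\le2^k/(a_0\cdots a_k)$ (Hörmander 1990, Theorem 1.3.5).

If $\mathcal C^M$ is not quasianalytic, apply (F3) with $a_0=\varepsilon$ and $a_j=\min\{\varepsilon,2M_{j-1}/(jM_j)\}$. By (F1), $\sum_ja_j\to0$ as $\varepsilon\to0$. Taking products in several variables, we obtain nonnegative mollifiers with arbitrarily small support and
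$$|\partial^\alpha u|\le C\,|\alpha|!\,M_{|\alpha|}\quad\text{for all }\alpha,\tag{2}$$
where $C$ depends on the size of the support.

The number of derivatives that a problem requires is governed by the following notion.

**Definition 3.** *For $j\ge2$, let $a_{i,j}(x,u,v)=D^jf_i(x)[u,\dots,u,v,v]$. We say that $F$ has index $p\ge2$ if for every $j>p$ there is a constant $C_j$ such that*
$$|a_{i,j}(x,u,v)|\le C_j\max_{2\le l\le p}|a_{i,l}(x,u,v)|\tag{3}$$
*for all $i$, all $x\in\mathcal X$ and all unit vectors $u=v$. It has strong index $p$ if this holds for all pairs of unit vectors $u,v$.*

Index $p$ implies every larger index, and likewise for the strong index. Objectives with positive definite Hessians have strong index $2$, and polynomials of degree at most $p$ have strong index $p$. Both sides of (3) may vanish, so an objective may be affine along directions that vary with $x$.

**Theorem 1.** *If $F$ belongs to a quasianalytic class $\mathcal C^M$, then it has strong index $p$ for some $p$.*

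For analytic functions this is the classical Bautin ideal argument (see Roytwarf and Yomdin 1997). The passage from formal to actual divisibility below is a standard device in quasianalytic geometry (see Belotto da Silva et al. 2017).

**Proof:** Fix $i$, and regard $a_j=a_{i,j}$ as a $\mathcal C^M$ function of $z=(x,u,v)\in U\times\mathbb R^n\times\mathbb R^n$. By compactness, it suffices to prove (3) near each point $z_0$, with an index and a neighbourhood that do not depend on $j$.

The ring of formal power series at $z_0$ is Noetherian. Hence there is $p$ such that the Taylor series of every $a_j$ lies in the ideal generated by those of $a_2,\dots,a_p$. If these generators are zero, all $a_j$ vanish by quasianalyticity. Otherwise apply (F2) to $g=\sum_{l=2}^pa_l^2$.

Let $b\in\sigma^{-1}(z_0)$. Since $g\ge0$, on a small coordinate cube centred at $b$ we have $g\circ\sigma=y^{2\alpha}e(y)$, where $e$ lies between two positive constants. For $l\le p$, the function $|a_l\circ\sigma|$ is bounded by a multiple of $|y^\alpha|$, so the Taylor series of $a_l\circ\sigma$ at $b$ is divisible by $y^\alpha$. By the choice of $p$, the same holds for every $a_j\circ\sigma$.

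Consequently, for each coordinate $y_\iota$ and each $k<\alpha_\iota$, the restriction of $\partial_\iota^k(a_j\circ\sigma)$ to the slice $y_\iota=0$ has zero Taylor series at $b$. By quasianalyticity it vanishes on the whole slice. Taylor's formula, applied in each variable in turn, gives
$$|a_j\circ\sigma|\le C_j'|y^\alpha|\le C_j''\sqrt{g\circ\sigma}$$
on the concentric open cube of half the size.

Finitely many of these smaller cubes cover $\sigma^{-1}(z_0)$. Since $\sigma$ is proper, they cover $\sigma^{-1}(V_0)$ for a neighbourhood $V_0$ of $z_0$, which is independent of $j$. Since $\sigma$ is surjective, (3) holds on $V_0$. □

## 3. Descent-direction-constrained method of adaptive order

Fix $x\in\mathcal X$, an integer $q\ge2$ and $\rho\in(0,1]$. We approximate the increment $\Delta_i(s)=f_i(x+s)-f_i(x)$ by
$$\Phi_i(s)=\nabla f_i(x)^{\mathrm T}s+\sum_{j=2}^q\Big(1+\frac{\rho}{j+1}\Big)\frac{D^jf_i(x)[s]^j}{j!}.\tag{4}$$
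If $P_i$ denotes the sum of the Taylor terms of degrees $2,\dots,q$, then
$$\Phi_i(s)=\nabla f_i(x)^{\mathrm T}s+P_i(s)+\rho\int_0^1P_i(\tau s)\,d\tau.\tag{5}$$
Nesterov (2021) makes a Taylor polynomial convex by adding a multiple of $\|s\|^{q+1}$. Here such a term would forbid moves along which $f_i$ is constant, and these may be the only way out of a weakly Pareto optimal point. The integral in (5) vanishes along those moves.

For a chosen objective $f_d$ and a radius $r>0$, the subproblem is
$$\begin{aligned}\theta_d(x)=\min_s\quad&\Phi_d(s)\\ \text{s.t.}\quad&\Phi_i(s)\le0\quad(i\ne d),\\&x+s\in\mathcal X,\quad\|s\|\le r.\end{aligned}\tag{6}$$
Its feasible set is compact and contains $0$. For $q=2$, it is the quadratically constrained subproblem of Anonymous (n.d.), with enlarged Hessians and a trust region.

The analysis rests on a one-dimensional estimate. It bounds the Taylor error relative to the curvature actually present on a segment.

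**Lemma 1.** *Let (MOP) be convex with index $p$. There is $A\ge1$, depending only on $p$ and $C_{p+1}$, with the following property. Let $x,x+s\in\mathcal X$, $2A\|s\|\le1$ and $v=s$. Put*
$$h(t)=v^{\mathrm T}\nabla^2f_i(x+ts)v,\qquad J=\int_0^1t^2(1-t)^2h(t)\,dt,$$
*and let $T$ be the Taylor polynomial of $h$ at $0$ of degree $p-2$. Then, for $t\in[0,1]$,*
$$\max_{0\le l\le p-2}|h^{(l)}(t)|\le AJ,\qquad|h(t)-T(t)|\le A\|s\|J.\tag{7}$$
*If $F$ has strong index $p$, the same holds for every $v\in\mathbb R^n$.*

**Proof:** We may assume $s,v\ne0$. Let $H(t)=\max_{l\le p-2}|h^{(l)}(t)|$. We have
$$h^{(l)}(t)=\|s\|^l\|v\|^2\,a_{i,l+2}\big(x+ts,\ s/\|s\|,\ v/\|v\|\big).$$
Since $\|s\|\le1$, inequality (3) gives
$$|h^{(j)}(t)|\le C_{j+2}\|s\|H(t)\qquad(j>p-2).\tag{8}$$
Put $C=\max\{1,C_{p+1}\}$. Then $H(t)\le H(0)+C\int_0^tH$, and Gronwall's inequality yields $H\le e^CH(0)$. By (8) and Taylor's formula,
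$$|h-T|\le Ce^C\|s\|H(0).$$
All norms on the polynomials of degree at most $p-2$ are equivalent, and $h\ge0$. Hence there is $b=b(p)\ge1$ such that
$$H(0)\le b\int_0^1t^2(1-t)^2|T(t)|\,dt\le bJ+bCe^C\|s\|H(0).$$
Take $A=2bCe^C$. The last term is then at most $H(0)/2$, so $H(0)\le2bJ$. Both estimates in (7) follow. □

**Lemma 2.** *Let (MOP) be convex with index $p$, let $x,x+s\in\mathcal X$, and let $2A\|s\|\le\rho\le1$. Write $B_i(s)=\Delta_i(s)-\nabla f_i(x)^{\mathrm T}s\ge0$.*

1. *If $q=p$, then $\Delta_i(s)\le\Phi_i(s)\le\Delta_i(s)+\rho B_i(s)$.*
2. *If $q=p$ and $F$ has strong index $p$, then $\nabla^2\Phi_i(s)$ is positive semidefinite.*
3. *For every $q\ge2$ there is $t_q\in(0,1]$, independent of $i,x,s,\rho$, such that $\Phi_i(t_qs)\le t_q\Delta_i(s)$. The number $t_p$ depends only on $A$.*
4. *If $q=p$ and $t=1-A\rho>0$, then $\Phi_i(ts)\le t\Delta_i(s)$.*

**Proof:** We drop the subscript $i$ and use the notation of Lemma 1, with $v=s$ except in item 2. Then $B(ts)=\int_0^t(t-\tau)h(\tau)\,d\tau$, and (7) gives
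$$J\le B(s)\le AJ.\tag{9}$$
When $q=p$, we have $v^{\mathrm T}\nabla^2P(ts)v=T(t)$ for every $v$.

For item 1, formula (5) gives
$$\Phi(s)-\Delta(s)=\frac\rho2\int_0^1(1-t)^2h\,dt+\int_0^1\Big[(1-t)+\frac\rho2(1-t)^2\Big](T-h)\,dt.$$
The first term lies between $\rho J/2$ and $\rho B(s)/2$. By (7), the second has absolute value at most $A\|s\|J\le\rho J/2$. Item 1 follows from (9).

For item 2, formulas (5) and (7) give, for every $v$,
$$v^{\mathrm T}\nabla^2\Phi(s)v=T(1)+\rho\int_0^1t^2T(t)\,dt\ \ge\ h(1)+\rho J-2A\|s\|J\ \ge\ 0.$$

For item 3, note that $D^jf(x)[s]^j=h^{(j-2)}(0)$. By (7)–(9), its absolute value is at most $AB(s)$ for $j\le p$, and at most $C_jAB(s)$ for $j>p$. Hence there is $K_q\ge1$ such that
$$\Phi(ts)\le t\nabla f(x)^{\mathrm T}s+K_qt^2B(s)\qquad(0\le t\le1),$$
and $K_p=2A$ is admissible. Take $t_q=1/K_q$.

For item 4, we use (9) and the convexity of $B$ to obtain
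$$\begin{aligned}tB(s)-B(ts)&=\int_0^1\min\{t,\tau\}\big(1-\max\{t,\tau\}\big)h(\tau)\,d\tau\\&\ge t(1-t)J\ \ge\ t\rho B(s)\ \ge\ \rho B(ts).\end{aligned}$$
Item 1, applied to $ts$, now gives $\Phi(ts)\le t\nabla f(x)^{\mathrm T}s+(1+\rho)B(ts)\le t\Delta(s)$. □

Item 3 says that every true improvement, shortened by a fixed factor, is also an improvement for all the models. Shortened steps are used in this way by Karimireddy et al. (2018) under Hessian stability and by Doikov and Nesterov (2022) under uniform convexity. The argument needs no multipliers and no Slater point.

**Lemma 3.** *Let (MOP) be convex with index $p$. Put $R=\max\{1,\operatorname{diam}\mathcal X\}$ and $\lambda=\min\{r,\rho/(2A)\}/R$. For all $q\ge2$, $x\in\mathcal X$ and $d$,*
$$\theta_d(x)\le-t_q\lambda\,G_d(x).\tag{10}$$
*If $q=p$ and $2Ar\le\rho$, then also $\theta_d(x)\ge-G_d(x)$. In that case, $x$ is Pareto optimal if and only if $\theta_d(x)=0$ for every $d$.*

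**Proof:** Let $y$ minimize $f_d$ on $\mathcal L(x)$, and put $s=\lambda(y-x)$. By item 3 of Lemma 2 and convexity,
$$\Phi_i(t_qs)\le t_q\Delta_i(s)\le t_q\lambda\big(f_i(y)-f_i(x)\big)\le0\quad\text{for all }i.$$
So $t_qs$ is feasible in (6), and the case $i=d$ gives (10).

Now let $q=p$ and $2Ar\le\rho$, and let $s^*$ solve (6). Item 1 of Lemma 2 gives $x+s^*\in\mathcal L(x)$ and $\theta_d(x)\ge\Delta_d(s^*)\ge-G_d(x)$. □

The algorithm changes the order and shrinks the radius whenever a model underestimates its objective. It uses a fixed sequence of orders $q_0,q_1,\ldots\ge2$. We call
$$2;\quad2,3;\quad2,3,4;\quad2,3,4,5;\quad\dots$$
the *universal sequence*. Every integer at least $2$ occurs in it infinitely often.

**Algorithm 1** Descent-direction-constrained method of adaptive order

**Initialization.** Choose $x_0\in\mathcal X$, and set $k:=0$ and $\nu:=0$.

**Main loop**

(a) Set $d:=1+(k\bmod m)$.

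(b) Solve (6) at $x_k$ with $q=q_\nu$, $\rho=1$ and $r=2^{-\nu}$. Let $s$ be a minimizer.

(c) If $f_i(x_k+s)-f_i(x_k)>\Phi_i(s)$ for some $i$, reject $s$, set $\nu:=\nu+1$ and return to (b).

(d) Set $x_{k+1}:=x_k+s$ and $k:=k+1$, and return to (a).

Any minimizer may be used in (b). Taking the lexicographically smallest one gives a method in the sense of Definition 2. Its iterates do not change when the objectives are multiplied by separate positive constants, so no weighting is hidden in their units.

## 4. Convergence Analysis

### 4.1. Linear convergence

**Theorem 2.** *Let (MOP) be convex with index $p$, and let $p$ occur infinitely often in $(q_\nu)$. There are an integer $\nu_*$ and $c\in(0,1)$, independent of $x_0$, such that every run of Algorithm 1 has the following properties.*

1. *At most $\nu_*$ steps are rejected. Thus $x_k$ costs at most $2(k+\nu_*)$ queries, each of order at most $\max_{\nu\le\nu_*}q_\nu$.*
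2. *For all $k$ and $i$, we have $F(x_{k+1})\le F(x_k)$ and*
$$G_i(x_k)\le(1-c)^{\lfloor k/m\rfloor}G_i(x_0).\tag{11}$$
3. *Every accumulation point $x^*$ is Pareto optimal, and $0\le f_i(x_k)-f_i(x^*)\le G_i(x_k)$ for all $k$ and $i$.*

*If $q_\nu=p$ for all $\nu$, the method has order $p$, and $\nu_*$ and $c$ depend only on $p$, $C_{p+1}$ and $\operatorname{diam}\mathcal X$.*

**Proof:** Let $\nu_*$ be the first $\nu$ with $q_\nu=p$ and $2^\nu\ge2A$. By item 1 of Lemma 2, no step is rejected when $\nu=\nu_*$. Each pass through (b) and (c) uses two queries. This proves item 1.

For $\nu\le\nu_*$, the number $\lambda$ in Lemma 3 is at least $2^{-\nu_*}/R$. Hence every subproblem solved satisfies $\theta_d(x_k)\le-cG_d(x_k)$, where
$$c=2^{-\nu_*}R^{-1}\min_{\nu\le\nu_*}t_{q_\nu}.$$
An accepted step has $\Delta_i(s)\le\Phi_i(s)\le0$ for all $i$, and $\Delta_d(s)\le-cG_d(x_k)$. By (1), no gap increases, and $G_d(x_{k+1})\le(1-c)G_d(x_k)$. Each objective is chosen once in any $m$ consecutive iterations, which proves item 2.

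An accumulation point $x^*$ lies in every $\mathcal L(x_k)$. This gives the inequalities in item 3. It also gives $G_i(x^*)\le G_i(x_k)\to0$, so $x^*$ is Pareto optimal. The last assertion follows from the formulas for $\nu_*$ and $c$. □

Theorems 1 and 2 together give the main positive result.

**Corollary 1.** *Algorithm 1 with the universal sequence satisfies items 1–3 of Theorem 2 on every convex problem (MOP) whose objectives are real-analytic, or belong to a quasianalytic class $\mathcal C^M$.*

This covers any mixture of affine, least-squares, logistic, log-sum-exp and convex polynomial objectives. It also covers the problem ZDT1 on the boxes with positive lower bounds used by Anonymous (n.d.).

**Remark 2.** In Corollary 1, only convex subproblems need to be solved. One may also increase $\nu$, without solving (6), whenever some $\Phi_i$ is not convex on $\{s:x_k+s\in\mathcal X,\ \|s\|\le r\}$. Take $p$ to be a strong index. By item 2 of Lemma 2, this rule is never triggered at $\nu_*$, so the proof is unchanged. We do not bound the arithmetic cost of this test or of solving (6).

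### 4.2. Superlinear convergence

When an index is known, smaller values of $\rho$ give a faster final phase.

**Theorem 3.** *Under the assumptions of Theorem 2, modify iteration $k$ as follows. Also solve (6) with $(q,\rho,r)=(p,2^{-l},4^{-l})$ for $l=1,\dots,k$, and discard the solutions that fail the test in (c), leaving $\nu$ unchanged. Among the remaining steps and the step accepted by Algorithm 1, take one with the smallest value of $f_d$.*

*Then items 2 and 3 of Theorem 2 still hold. If an accumulation point satisfies $\mathcal L(x^*)=\{x^*\}$, then $x_k\to x^*$ and*
$$G(x_{k+m})\le\epsilon_kG(x_k)\quad\text{with }\epsilon_k\to0.$$

**Proof:** The chosen step increases no objective and reduces $f_d$ at least as much as the step of Algorithm 1. So the proof of Theorem 2 applies.

The compact sets $\mathcal L(x_k)$ decrease to $\mathcal L(x^*)=\{x^*\}$. Their diameters therefore tend to zero, and $x_k\to x^*$. Fix $l$ with $2^l\ge2A$, so that $2Ar\le\rho$ in the $l$th subproblem. Its solution passes the test by item 1 of Lemma 2.

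For large $k$, the minimizer $y$ of $f_d$ on $\mathcal L(x_k)$ satisfies $\|y-x_k\|\le4^{-l}$. Item 4 of Lemma 2, with $s=y-x_k$, gives $\theta_d(x_k)\le-(1-A2^{-l})G_d(x_k)$. By (1), $G_d(x_{k+1})\le A2^{-l}G_d(x_k)$. Hence $G(x_{k+m})\le A2^{-l}G(x_k)$ for all large $k$. Since $l$ can be arbitrarily large, the theorem follows. □

The condition $\mathcal L(x^*)=\{x^*\}$ holds, for example, if $\sum_if_i$ is strictly convex. All the Hessians may be singular at $x^*$.

## 5. Impossibility Results

### 5.1. Weakly Pareto optimal starting points

The next theorem shows that the order of the derivatives, quasianalyticity and convexity are each needed. We write points of the plane as $x=(x^{(1)},x^{(2)})$.

**Theorem 4.** *Let $n=m=2$, $\mathcal X=[-\frac14,\frac14]^2$, $f_2(x)=x^{(2)}$ and $x_0=0$. Fix a method, possibly randomized, and consider one of the following cases.*

1. *The method has order $p-1$, where $p\ge2$ is even, and $F$ is required to be convex, analytic and of index $p$.*
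2. *The method is arbitrary, and $F$ is required to be convex and to lie in a given class $\mathcal C^M$ that is not quasianalytic.*
3. *The method is arbitrary, and $F$ is only required to be analytic.*

*In each case there is an admissible $f_1$ for which $x_0$ is weakly Pareto optimal but not locally Pareto optimal, and for which, almost surely, the method queries no point of $\mathcal L(x_0)\setminus\{x_0\}$. In particular, a descent method almost surely never moves.*

The proof hides the set of improvements behind a random analytic factor. Random perturbations are also used to mask exact derivatives in arXiv:2612.25554, for a different lower bound.

**Proof:** *The objectives.* Let $\xi_\alpha$ $(\alpha\in\mathbb N^2)$ and $\zeta_j$ $(j\ge1)$ be independent standard Gaussian variables, independent of the seed. The function $W(x)=\sum_\alpha\xi_\alpha x^\alpha/\alpha!$ is almost surely entire. Put
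$$\ell(x)=x^{(1)}-g(x^{(2)}),\qquad f_1=\kappa\big(\ell^2e^{2W}\big),$$
with the following choices.

- In case 1, $g(t)=\zeta_1t$ and $\kappa(t)=t^{p/2}$.
- In case 2, $g(t)=\zeta_1t$. The function $\kappa$ vanishes on $(-\infty,0]$, and $\kappa''$ is a mollifier satisfying (2), translated so that the smallest point of its support is $0$.
- In case 3, $g(t)=\sum_{j\ge1}\zeta_jt^j/j!$ and $\kappa(t)=t$.

In each case $f_1$ has the required smoothness, is nonnegative, and vanishes exactly on the curve $\Gamma=\{\ell=0\}$. Thus $\mathcal L(0)=\Gamma\cap\mathcal X\cap\{x^{(2)}\le0\}$. The origin is weakly Pareto optimal but not locally Pareto optimal.

*Convexity and index.* Let $E$ be the event that $\nabla^2W-2\nabla W\nabla W^{\mathrm T}$ is positive definite on $[-\frac13,\frac13]^2$. This condition is open in the $\mathcal C^2$ norm and holds for $\|x\|^2/2$. A sufficiently late tail of the series for $W$ is small with positive probability. Independently, the finitely many other coefficients are close to those of $\|x\|^2/2$ with positive probability. Hence $\Pr(E)>0$.

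On $E$, the function $e^{-2W}$ is concave on $U=(-\frac13,\frac13)^2$. In cases 1 and 2, $\ell$ is linear, so $\ell^2/e^{-2W}$ is convex. Since $\kappa$ is convex and nondecreasing on $[0,\infty)$, the function $f_1$ is convex.

In case 1, the restriction of $f_1$ to a line is
$$\varphi(t)=(a+bt)^pe^{pw(t)},\qquad a=\ell(x),\quad b=\ell(u),\quad w(t)=W(x+tu).$$
Regard $(a,b)$ as a free parameter. Each $\varphi^{(j)}(0)$ is homogeneous of degree $p$ in it. If $a=0$ and $b\ne0$, then $\varphi^{(p)}(0)\ne0$. If $a\ne0$, then on $E$, at $t=0$,
$$\frac{\varphi''}{p\,\varphi}=p\Big(\frac ba+w'\Big)^2-\frac{b^2}{a^2}+w''\ \ge\ \Big(\frac ba+2w'\Big)^2+w''-2(w')^2\ >\ 0.$$
So $\max_{2\le l\le p}|\varphi^{(l)}(0)|$ has a positive minimum on the compact set where $x\in\mathcal X$, $\|u\|=1$ and $a^2+b^2=1$. Each $\varphi^{(j)}(0)$ is bounded there. Homogeneity now gives (3) with $u=v$, so $F$ has index $p$.

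*Two experiments.* We give the method more informative answers. To a query of order $o$ at a point outside $\Gamma$, return all derivatives of $V=W+\log|\ell|$ of orders $0,\dots,o$. To a query at the origin, return those of $W$ and, in case 3, also $\zeta_1,\dots,\zeta_o$.

The original answers can be recovered from these by fixed formulas. Indeed, $f_1=\kappa(e^{2V})$ outside $\Gamma$, and in cases 1 and 2 all requested derivatives of $f_1$ at the origin are zero. The *true experiment* runs the method on these answers and stops at its first query in $\Gamma\setminus\{0\}$. The *reference experiment* uses the same rules, but returns the derivatives of $W$ in place of those of $V$ at every nonzero point, and never stops.

Fix $g$ and the seed. Distinct functionals $W\mapsto\partial^\alpha W(y)$ are linearly independent on polynomials, by Hermite interpolation. Any finite family of them therefore has a nondegenerate Gaussian law. Each query is determined by the earlier answers, so conditioning on those answers amounts to fixing the values of finitely many such functionals.

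It follows that, in both experiments, the entries of an answer that have not been requested before have an everywhere positive conditional density. The other entries repeat their earlier values. By induction, the law of the first $k$ answers in the true experiment, restricted to the event that all $k$ are given, is absolutely continuous with respect to their law in the reference experiment.

*The curve is never found.* Now let $g$ and the seed be random again, and let $y$ be the $(k+1)$st query point of the reference experiment. It lies in $\Gamma\setminus\{0\}$ only if $y^{(2)}\ne0$ and $y^{(1)}=g(y^{(2)})$.

In cases 1 and 2, $y$ is independent of $\zeta_1$, so this has probability zero. In case 3, consider the event that the first $k$ orders are at most $N$. This event, and the point $y$ on it, are determined by $W$, the seed and $\zeta_1,\dots,\zeta_N$. For $y^{(2)}\ne0$, the value $g(y^{(2)})$ is a nonconstant affine function of $\zeta_{N+1}$. Taking the union over $N$, we again get probability zero.

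By Fubini's theorem, the reference probability is zero for almost every fixed $g$ and seed. By absolute continuity, the true experiment stops at query $k+1$ with probability zero. This holds for every $k$. A second use of Fubini's theorem shows that, for almost every $(g,W)$, the method almost surely never queries $\Gamma\setminus\{0\}$. Since $\Pr(E)>0$, we can choose such a pair in $E$. □

Thus, for even $p$, the least order of a descent method that reaches Pareto optimality on all convex problems of index $p$ is exactly $p$. No fixed order works for all convex analytic problems.

### 5.2. Other starting points

Outside the quasianalytic classes, a uniform rate is impossible for deterministic methods even if weakly Pareto optimal starting points are excluded. The proof uses a resisting oracle in the sense of Nemirovski and Yudin (1983).

**Theorem 5.** *Suppose that $\mathcal C^M$ is not quasianalytic. For every deterministic descent method there is a convex problem of class $\mathcal C^M$, with $n=3$ and $m=2$, having the following property. For each $N$, there is a starting point that is not weakly Pareto optimal, from which every iterate obtained within $N$ queries has $G\ge\frac12$.*

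**Proof:** Let $Y=[-1,1]^2$ and $\mathcal X=Y\times[0,1]$, and take
$$f_1(y,z)=\varphi(y)+z,\qquad f_2(y,z)=-y^{(2)}.$$
We construct $\varphi$ on the closed disc $Q$ of radius $2$ about the origin, in the Banach space with norm
$$\|\varphi\|_M=\sup_\alpha\sup_Q\frac{|\partial^\alpha\varphi|}{2^{|\alpha|}|\alpha|!\,M_{|\alpha|}}.$$
Let $\Lambda(\varphi,y)$ be the smaller of $\varphi(y)$ and the least eigenvalue of $\nabla^2\varphi(y)$.

*Building blocks.* For a closed interval $I\subset[-1,1]$, let $K_I$ be the convex hull of the origin and $I\times\{1\}$, and let $H_I$ be its support function. With $\kappa$ as in case 2 above and $\eta\in[0,1]$, put
$$\psi_{I,\eta}(y)=\int_{\|a\|=1}\kappa\big(a^{\mathrm T}y-H_I(a)-\eta\big)\,da.$$
These functions are nonnegative and convex, and satisfy (2) on $Q$ with a common constant. Where $\operatorname{dist}(y,K_I)\le\eta$, the function $\psi_{I,\eta}$ vanishes with all its derivatives. Elsewhere $\Lambda(\psi_{I,\eta},y)>0$. Indeed, the argument of $\kappa$ then takes both positive and nonpositive values as $a$ varies, so $\kappa$ and $\kappa''$ are positive on an arc.

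*An update.* Let $\varphi\ge0$ be convex with $\|\varphi\|_M\le1$. Suppose that $\Lambda(\varphi,\cdot)\ge c>0$ on a finite set $S\subset Y$, and let $\psi$ be a building block. We claim that for each $j\ge1$ there are $\varepsilon=\varepsilon(c,j)>0$, independent of $\varphi,S,\psi$, and a cutoff $0\le\chi\le1$ vanishing near $S$, such that $\varphi^+=\varphi+\varepsilon\chi\psi$ satisfies $\|\varphi^+-\varphi\|_M\le2^{-j-1}$ and
$$\Lambda(\varphi^+,y)\ge\max\Big\{\tfrac12\Lambda(\varphi,y),\ \min\big\{\tfrac c4,\ \varepsilon\Lambda(\psi,y)\big\}\Big\}\qquad(y\in Q).\tag{12}$$
In particular, $\varphi^+$ is nonnegative and convex.

To see this, note that $\Lambda(\varphi,\cdot)$ has a Lipschitz constant depending only on $M$. So it is at least $c/2$ within some distance $\tau=\tau(c)$ of $S$. Let $1-\chi$ be the indicator function of the $\tau/2$-neighbourhood of $S$, convolved with a mollifier that satisfies (2) and is supported in the ball of radius $\tau/4$.

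By Leibniz's rule, $\|\chi\psi\|_M$ is bounded in terms of $\tau$. Choose $\varepsilon$ so small that the norm bound holds and $\|\nabla^2(\varepsilon\chi\psi)\|\le c/4$. Within distance $\tau$ of $S$, the value of $\Lambda$ drops by at most $c/4$. Elsewhere $\varphi^+=\varphi+\varepsilon\psi$ locally. In both cases (12) follows.

*The runs.* Start with $\varphi=0$ and $I_0=[-1,1]$. For $N=1,2,\dots$, we run the method for $N$ queries from a point $(0,\gamma_N)$. Number the queries of all runs consecutively, and let $y_j\in Y$ be the planar part of query $j$. We maintain $\Lambda(\varphi,y_j)>0$ at all nonzero points already answered.

The interval $I_j$ will be the left or right third of $I_{j-1}$. The cones generated by the two corresponding triangles meet only at the origin, and there are finitely many possible intervals at stage $j$. Hence there is $\delta_j\in(0,1]$, depending only on $j$, such that we can always choose $I_j$ with
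$$\operatorname{dist}(y_j,K_{I_j})\ge\delta_j\|y_j\|.\tag{13}$$

Let run $N$ consist of queries $j_0+1,\dots,j_0+N$. Before it starts, we fix the following constants, which are used in this run only.

- Let $c_{j_0}\in(0,1]$ be a lower bound for $\Lambda(\varphi,\cdot)$ at the nonzero points of earlier runs.
- Put $\eta_{j_0+N+1}=\frac12$ and, going backwards, $\eta_j=\delta_j\eta_{j+1}/2$.
- Let $b_j>0$ be a lower bound for $\Lambda(\psi_{I,\eta_j},y)$ over all intervals $I$ possible at stage $j$ and all $y\in Y$ with $\operatorname{dist}(y,K_I)\ge2\eta_j$.
- Put $c_j=\frac12\min\{c_{j-1}/4,\ \varepsilon(c_{j-1},j)\,b_j\}$ and $\gamma_N=c_{j_0+N}/2$.

Call $y_l$ *large* if it is a nonzero point of an earlier run, or a point of this run with $\|y_l\|\ge\eta_{l+1}$. On receiving query $j$, choose $I_j$ by (13) and update $\varphi$ twice. The first update uses $\psi_{I_j,\eta_j}$, with $S$ the set of earlier large points and $c=c_{j-1}$. The second uses $\psi_{I_j,0}$, with $S$ the set of all earlier nonzero points and any admissible $c$. Then answer the query with the current $\varphi$.

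These updates preserve all earlier answers. The cutoff vanishes near $S$. In the first update, every earlier point outside $S$ has norm less than $\eta_j$, so the building block vanishes near it. In the second, the only possible such point is the origin, where all derivatives of the building block vanish.

By (12) and (13), after stage $j$ we have $\Lambda>0$ at all nonzero points queried so far, and $\Lambda\ge c_j$ at all large ones. For an earlier large point, $\Lambda$ has been at most halved twice. If $y_j$ is large, then $\operatorname{dist}(y_j,K_{I_j})\ge2\eta_j$, and the bound follows from the definition of $c_j$. So the construction can continue.

*The limit.* The norms of all increments sum to at most $1$. The functions therefore converge to a nonnegative convex $\varphi$ of class $\mathcal C^M$ that agrees with every answer. The intervals $I_j$ shrink to a point $\bar t$, and $\varphi$ vanishes at the origin and at $(\bar t,1)$.

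The point $((\bar t,1),0)$ has objective vector $(0,-1)$, so it lies in $\mathcal L(x)$ for every $x\in\mathcal X$. The start of run $N$ has objective vector $(\gamma_N,0)$, and is therefore not weakly Pareto optimal. Any query of that run with $y_j^{(2)}\ge\frac12$ is large. It has $f_1\ge c_j>\gamma_N$, so it cannot be an iterate. Every iterate of the run thus has $f_2>-\frac12$, and hence $G_2\ge\frac12$. □

**Corollary 2.** *For a Denjoy–Carleman class $\mathcal C^M$ as in Section 2, the following are equivalent.*

1. *The class is quasianalytic.*
2. *Some descent method, possibly randomized, has a Pareto optimal accumulation point with positive probability, on every convex problem (MOP) of class $\mathcal C^M$ and from every starting point.*
3. *Some deterministic descent method drives $G$ to zero as the number of queries grows, on every such problem, uniformly over the starting points that are not weakly Pareto optimal.*

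**Proof:** Item 1 implies items 2 and 3 by Corollary 1. If item 1 fails, then item 2 fails by case 2 of Theorem 4, and item 3 fails by Theorem 5. □

## 6. Conclusions

For convex analytic objectives on a compact convex set, a descent method can leave weakly Pareto optimal points and approach a Pareto optimal value at a linear rate that is uniform over all starting points. Strict convexity and constraint qualifications are unnecessary. What is needed is enough derivative information: for problems of even index $p$, order $p$ is sufficient and order $p-1$ is not. The guarantee extends to the quasianalytic Denjoy–Carleman classes and to no others, and it fails for nonconvex analytic objectives.

These results concern exact derivatives, exactly solved subproblems, and the exact requirement that no objective end up worse than at the start. The impossibility theorems do not apply when a positive loss is tolerated. Theorem 1 also gives no effective bound on the index or on its constants. Such bounds for concrete families of objectives, and the arithmetic cost of (6) for $q>2$, remain to be studied.

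## References

Anonymous (n.d.) A descent-direction-constrained method for multiobjective optimization. Manuscript submitted to an INFORMS journal.

arXiv:2612.25554 (2026) Optimal oracle complexity of superfast convex methods. Preprint.

Belotto da Silva, A., I. Biborski, E. Bierstone (2017) Solutions of quasianalytic equations. *Selecta Mathematica*, 23:2523–2552.

Benson, H. P. (1978) Existence of efficient solutions for vector maximization problems. *Journal of Optimization Theory and Applications*, 26(4):569–580.

Bierstone, E., P. D. Milman (2004) Resolution of singularities in Denjoy–Carleman classes. *Selecta Mathematica*, 10:1–28.

Bonnel, H., A. N. Iusem, B. F. Svaiter (2005) Proximal methods in vector optimization. *SIAM Journal on Optimization*, 15(4):953–970.

Doikov, N., Y. Nesterov (2022) High-order optimization methods for fully composite problems. *SIAM Journal on Optimization*, 32(3):2402–2427.

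Fliege, J., L. M. Graña Drummond, B. F. Svaiter (2009) Newton's method for multiobjective optimization. *SIAM Journal on Optimization*, 20(2):602–626.

Fliege, J., B. F. Svaiter (2000) Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494.

Fukushima, M., Z.-Q. Luo, P. Tseng (2003) A sequential quadratically constrained quadratic programming method for differentiable convex minimization. *SIAM Journal on Optimization*, 13(4):1098–1119.

Hörmander, L. (1990) *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, Berlin.

Hu, Z., K. Ho, Y. Yu (2026) A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.

Karimireddy, S. P., S. U. Stich, M. Jaggi (2018) Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

Kuhn, H. W., A. W. Tucker (1951) Nonlinear programming. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 481–492.

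Miettinen, K. (1999) *Nonlinear Multiobjective Optimization*. Kluwer, Boston.

Nemirovski, A. S., D. B. Yudin (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

Nesterov, Y. (2021) Implementable tensor methods in unconstrained convex optimization. *Mathematical Programming*, 186:157–183.

Quinton, P., V. Rey (2024) Jacobian descent for multi-objective optimization. arXiv:2406.16232.

Roytwarf, N., Y. Yomdin (1997) Bernstein classes. *Annales de l'Institut Fourier*, 47(3):825–858.

Tanabe, H., E. H. Fukuda, N. Yamashita (2023) Convergence rates analysis of a multiobjective proximal gradient method. *Optimization Letters*, 17:333–350.

Wu, Y., Y. Wang, Y. Hu (2026) Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization. arXiv:2606.30250.

Zhang, H., L. Chen, J. Xu, J. Zhang (2024) Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530.
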